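# Exact Segmentation/Clustering of Copy-Number Profiles with Three Unknown Levels Is Neither Polynomial nor NP-Hard under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation/clustering fits a scalar profile by $K$ segments that share $P$ levels, typically deleted, normal and amplified. When the levels are given, Dynamic Programming (DP) solves the least-squares problem in time $\mathcal O(KPn)$. In practice the levels are estimated by a local search. We study the worst-case complexity of the global optimum when $P$ is fixed, $K$ is part of the input, and the data are rational numbers written in binary. Under the Exponential Time Hypothesis (ETH), there is no polynomial algorithm for any $P\ge3$. More precisely, inputs of length $N$ cannot be solved in time $N^{o(\log\log\log N)}$. They can be solved in time $N^{\mathcal O(\log N)}$, so under ETH the problem is not NP-hard either. Polynomial time is recovered with two levels, or when one additional segment is allowed. For a given variance, the lower bound also holds for the mixture likelihood.

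**Keywords:** DNA copy number · Dynamic Programming · Segmentation/clustering · Parametric optimization · Exponential Time Hypothesis

## 1 Introduction

The analysis of a copy-number profile has two goals: locating the breakpoints, and calling each segment deleted, normal or amplified. The segmentation/clustering model of Picard et al. [13] treats both at once by letting the segments share a few levels. It is fitted by the DP-EM algorithm, which alternates between optimizing the breakpoints and updating the levels. Rigaill, Miele and Picard [14] introduced a classification cost for which the first step takes time $\mathcal O(KPn)$, and so made the method usable on large cohorts. The main argument for DP over other segmentation methods is that it returns a global optimum. In DP-EM this guarantee covers only one half of each iteration. We ask whether the whole model can be fitted exactly in polynomial time.

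A positive answer would be natural. Segmentation alone and one-dimensional clustering alone are both polynomial [1,2]. So is $k$-means with a fixed number of centers in fixed dimension [8]. With three states, only three real numbers separate the problem from the one solved in [14]. The least-squares version is known in data mining as $(k,h)$-segmentation. Gionis and Mannila [5] proved it NP-hard for vector data with an unbounded number of levels, and gave constant-factor approximations. Mazhar et al. [11] studied a penalized version and solved a relaxation of it. We know of no published result that decides the case of scalar data with a fixed number of levels.

We show that the answer is negative under ETH, already for one profile and three levels. This cannot be proved through NP-hardness unless ETH fails, because the problem has a quasi-polynomial algorithm. Our reduction instead produces a profile of subexponential length, whose fitted levels encode an entire truth assignment. It also shows, without any hypothesis, that the alternating algorithm can have superpolynomially many fixed points. On the positive side, two levels are easy, and for every fixed $P$ the optimal $K$-segment cost can be matched in polynomial time with $K+1$ segments.

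These are worst-case statements. The hard profiles have many segments and high-precision values, and they say nothing about typical arrays or about approximation within a relative error. The exact exponent, between $\log\log\log N$ and $\log N$, remains open.

## 2 Segmentation/Clustering with Unknown Levels

Let $y_1,\dots,y_n$ be rational observations and let $K\le n$. A *labeling* is a sequence $z\in\{1,\dots,P\}^n$, and $\operatorname{seg}(z)$ is its number of maximal constant intervals. For levels $\mu\in\mathbb R^P$ we set

$$C(z,\mu)=\sum_t(y_t-\mu_{z_t})^2,\qquad C(z)=\min_\mu C(z,\mu),\qquad \mathrm{OPT}(K)=\min_{\operatorname{seg}(z)\le K}C(z).$$

Up to a scale factor and an additive constant, $\mathrm{OPT}(K)$ is the minimum of the classification cost of [14] with equal proportions. Unknown proportions and the mixture cost are treated in Sect. 4.3. If $n_p$ and $Y_p$ are the number and the sum of the observations with label $p$, then

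$$C(z,\mu)=\sum_ty_t^2+\sum_p(n_p\mu_p^2-2Y_p\mu_p),\qquad C(z)=\sum_ty_t^2-\sum_{p:\,n_p>0}\frac{Y_p^2}{n_p}.\tag{1}$$

We write $N$ for the binary length of the input, and $\log$ for the logarithm in base 2. ETH [7] implies that 3-SAT with $\nu$ variables has no deterministic algorithm running in time $2^{o(\nu)}$. Our main result is part (iii) of the following theorem.

**Theorem 2.1.** *Fix $P\ge2$, and let $K$ be part of the input.*

*(i) An optimal labeling can be computed in time $N^{\mathcal O(P\log(PK))}$, and in polynomial time if $P=2$.*

*(ii) A labeling with $\operatorname{seg}(z)\le K+1$ and $C(z)\le \mathrm{OPT}(K)$ can be computed in time $N^{\mathcal O(P\log P)}$.*

*(iii) If $P\ge3$ and ETH holds, no deterministic algorithm decides whether $\mathrm{OPT}(K)$ is at most a given rational number in time $N^{o(\log\log\log N)}$.*

By (i), NP-hardness for a fixed $P$ would give a quasi-polynomial algorithm for 3-SAT. Under ETH the decision problem for fixed $P\ge3$ therefore lies in NP, but is neither polynomial nor NP-complete. Parts (i) and (ii) use known tools and are proved in this section. Part (iii) occupies Sects. 3 and 4.

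### 2.1 An Exact Quasi-Polynomial Algorithm

Consider a directed graph with layers $0,\dots,L$ and at most $\omega$ nodes per layer. Edges join consecutive layers, there are no parallel edges, and each edge carries a vector of $\mathbb Q^d$. The *path polytope* of two nodes is the convex hull of the vector sums of the paths between them.

The next lemma combines the halving argument of Gusfield [6] with an inequality for Minkowski sums (see Weibel [16]). Earlier bounds with several parameters appear in [4] and in work of Chillara, Gajjar and Raja discussed in [18].

**Lemma 2.2.** *A path polytope has at most $(4\omega)^{d\lceil\log L\rceil}$ vertices.*

*Proof.* Write $f(Q)$ for the number of vertices of $Q$. We first show that, for polytopes $Q_1,\dots,Q_{2d}$ in $\mathbb R^d$,

$$f(Q_1+\dots+Q_{2d})\le\sum_{|I|=d}f\Big(\sum_{i\in I}Q_i\Big).\tag{2}$$

For a vertex $q$ of $Q_i$, let $R_i(q)$ be the set of $\theta\in[-1,1]^d$ such that $\langle\theta,q'-q\rangle\ge\delta$ for all other vertices $q'$ of $Q_i$. These sets are compact and convex, and for fixed $i$ they are disjoint. For small $\delta>0$, every vertex $\sum_iq_i$ of the sum satisfies $\bigcap_iR_i(q_i)\ne\emptyset$.

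The lexicographic minimum of a nonempty finite intersection of compact convex sets in $\mathbb R^d$ is also that of the intersection of at most $d$ of them [10, Sect. 8.1]. Choose such an index set $I$, of size $d$. Then $\sum_{i\in I}q_i$ is a vertex of $\sum_{i\in I}Q_i$. This vertex determines its summands, hence the lexicographic minimum, hence all the $q_i$. This proves (2).

Let $f_h$ be the largest number of vertices of a sum of $d$ path polytopes, each for paths of at most $2^h$ edges. Then $f_0=1$. Fixing the middle nodes of the $d$ paths and applying (2) gives $f_h\le\omega^d\binom{2d}{d}f_{h-1}\le(4\omega)^df_{h-1}$. ∎

The vertices are listed by Algorithm 1. It runs in time polynomial in the input length and in the bound of Lemma 2.2.

**Algorithm 1.** DP on path polytopes

**Input**: a layered graph with edge vectors, a source and a sink
**Output**: one source–sink path for each vertex of their path polytope
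store the empty path at the source
**for** each other node, layer by layer **do**
  extend the paths stored at its predecessors, keeping one path per vector sum
  by linear programming, discard the sums that are convex combinations of the others
**end for**

*Proof of Theorem 2.1(i).* Represent a labeling by the path through the nodes $(t,z_t,k)$, where $k\le K$ is its number of segments up to position $t$. Add a source and a sink. The edge vectors accumulate the statistics $(n_p,Y_p)_p$, so that $\omega=PK$ and $d=2P$. At optimal levels $\mu^*$, the cost $C(z,\mu^*)$ is affine in these statistics by (1), and is minimized at a vertex. It suffices to evaluate $C(z)$ on the output of Algorithm 1.

If $P=2$ and $n_1$ is fixed, $C(z)$ is a concave function of $Y_1$. The extreme values of $Y_1$ are found by a DP on the states $(t,z_t,k,n_1)$, with $\mathcal O(Kn^2)$ arithmetic operations. ∎

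### 2.2 A Polynomial Algorithm with One Additional Segment

*Proof of Theorem 2.1(ii).* We use a Lagrangian relaxation followed by an exchange of suffixes. Run Algorithm 1 on the nodes $(t,z_t)$, with $\operatorname{seg}(z)$ as an additional statistic. Now $\omega=P$ and $d=2P+1$, so the output $\mathcal Z$ has size $n^{\mathcal O(P\log P)}$. Consider all labelings made of a prefix of one member of $\mathcal Z$ and the complementary suffix of another. We return the best of those with at most $K+1$ segments.

Let $\mu^*$ be optimal for $K$ segments. For every $\lambda\ge0$, the set $\mathcal Z$ contains a minimizer of $C(\cdot,\mu^*)+\lambda\operatorname{seg}(\cdot)$. Take the least $\lambda\geq 0$ for which some minimizer $z\in\mathcal Z$ has at most $K$ segments. If $\lambda=0$, then $z$ is optimal. Otherwise another minimizer $z'\in\mathcal Z$ has more than $K$ segments. The common minimum $F$ satisfies $F\le \mathrm{OPT}(K)+\lambda K$.

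Let $h_t$ follow $z'$ up to position $t$ and $z$ afterwards. Let $k_t$ be the total number of segments of these two pieces, so that $\operatorname{seg}(h_t)\le k_t$. Define $h'_t$ and $k'_t$ by exchanging $z$ and $z'$.

Let $t$ run through $0$ and the ends of the segments of $z'$. Then $k_t$ goes from $\operatorname{seg}(z)$ to $\operatorname{seg}(z')$ and increases by at most one at each step. So $k_t=K+1$ for one of these $t$. The cut splits no segment of $z'$, hence $k_t+k'_t\le\operatorname{seg}(z)+\operatorname{seg}(z')+1$. It follows that

$$C(h_t,\mu^*)+\lambda k_t+C(h'_t,\mu^*)+\lambda k'_t\le2F+\lambda .$$

The last two terms on the left sum to at least $F$. Therefore $C(h_t)\le F-\lambda K\le\mathrm{OPT}(K)$. ∎

## 3 Encoding a Formula with a Single Budget Constraint

A prescribed number of segments is a budget that the regions of a profile must share. We first study this constraint in isolation. A *table* is a list of options, each with an integer weight $w$ and two integer scores $u$ and $v$. A *selection* takes one option from each table, and is *feasible* if its weights sum to zero. We write $U$ and $V$ for its total scores.

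**Theorem 3.1.** *Given a 3-CNF formula with $\nu$ variables, $\nu$ large, one can construct in time $2^{\mathcal O(\nu/\log\log\nu)}$ tables with $|w|\le2^{\mathcal O(\nu/\log\log\nu)}$ and the following properties.*

*(a) Feasible selections exist, and all of them satisfy $U\ge V^2$.*

*(b) Some feasible selection satisfies $U=V^2$ if and only if the formula is satisfiable.*

*(c) If the formula has no clause, at least $2^\nu$ feasible selections satisfy $U=V^2$, and no two of them have the same $V$.*

The assignment is written as the digits of $V$, and every table holds copies of a small part of it. Agreement between copies is enforced through linear expressions stored in *registers*, which are packed into the weight. The weights are too short to give each expression its own register, so the same registers serve $S$ successive stages. Later stages could then hide an earlier disagreement. To prevent this, a table pays a price, computed from its own copies, for the load it puts on a register used by an earlier stage.

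Forcing digits one at a time through separated scales goes back to lower bounds for parametric shortest paths [3,4,12]. Long convex chains of this kind are also related to the $\tau$-conjecture for Newton polygons [9], recently disproved in [17]. We do not use that result and claim nothing new about the conjecture.

### 3.1 Digits, Shares and Tables

We set

$$S=\lfloor\tfrac12\log\log\nu\rfloor,\qquad \ell_s=2^sS^2,\qquad G=2^{\ell_S},\qquad b=\Big\lceil\frac{2\nu}{SG^2}\Big\rceil,\qquad B=2^b.$$

Then $G=\nu^{o(1)}$, $b=\nu^{1-o(1)}$ and $B^{G^2}=2^{\mathcal O(\nu/S)}$. We identify $\Gamma=\{0,\dots,G-1\}$ with the binary strings of length $\ell_S$.

There are $E=SG$ *digits*. They are indexed by pairs $e=(s,a)$, where $s\in\{1,\dots,S\}$ is the *stage* and $a\in\Gamma$. We number them $1,\dots,E$ by increasing stage. A digit takes integer values $0\le x<B^{G/2}$. The digits have $SG^2b/2\ge\nu$ bits in total, and each Boolean variable is assigned its own bit.

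If $x=\sum_{j<G/2}x_jB^j$ in base $B$, its *share* with index $l\in\Gamma$ is $x[l]=\sum_jx_jl^j$, with $0^0=1$. For large $\nu$ we have $0\le x[l]<B^2$. Lagrange interpolation of a polynomial of degree less than $G$ gives Toom's identity [15]:

$$xx'=\sum_{l\in\Gamma}c_l\,x[l]\,x'[l],\qquad c_l=\prod_{l'\ne l}\frac{B-l'}{l-l'}.\tag{3}$$

Up to sign, $c_l$ is a product of two binomial coefficients. It is an integer and $|c_l|\le B^G$.

For a string $\gamma$ of length $\ell_s$ we define two *bundles* of stage $s$:

- $\mathrm D(s,\gamma)$ consists of the digits $(s,a)$ such that $a$ starts with $\gamma$.
- $\mathrm H(s,\gamma)$ consists of the shares $(e,l)$ such that $e$ has stage $s$ and $l$ starts with $\gamma$.

Write $\gamma(i,j]$ for the bits $i+1,\dots,j$ of $\gamma$. A set of bundles is *closed* if it obeys the following two rules.

- **(R1)** With $\mathrm D(s',\gamma)$, it contains $\mathrm H(r,\gamma(\ell_s,\ell_s+\ell_r])$ for all $r\le s<s'$.
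- **(R2)** With $\mathrm H(s',\gamma)$, it contains $\mathrm D(s,\gamma(\ell_s,2\ell_s])$ for all $s<s'$.

These substrings exist because $2\ell_s\le\ell_{s'}$. Each table is the closure of a few bundles, and there are two kinds.

- For each triple of digits, repetitions allowed, a *clause table* is generated by the bundles containing these digits.
- For each $e=(s,a)$ and $l\in\Gamma$, the *anchor table* of $(e,l)$ is generated by the bundle containing $e$ and by the bundles $\mathrm H(r,l(0,\ell_r])$ with $r\le s$.

There are $m=E^3+EG=\nu^{o(1)}$ tables. A table $T$ has an integer variable $x_e^T\in[0,B^{G/2})$ for each digit in its bundles, and an integer variable $h^T_{e,l}\in[0,B^2)$ for each share in its bundles. We call these variables *copies*. The options of $T$ are all the assignments of values to its copies.

**Lemma 3.2.** *Each table has at most $B^{2G^2}$ options.*

*Proof.* A bundle directly requires at most $S^2$ others, all of smaller stage. Its closure has at most $1+S^2+\dots+S^{2(S-1)}\le S^{2S}$ bundles. A table has at most $S^2$ generators, hence at most $S^{2S+2}\le2^{\ell_1}$ bundles. A bundle contains at most $G/2^{\ell_1}$ digits or at most $G^2/2^{\ell_1}$ shares. In both cases its copies have at most $B^{2G^2/2^{\ell_1}}$ assignments. ∎

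### 3.2 Weights and Scores

Sums over $T$ range over the tables for which the term is present. Let $M_e\geq1$ and $M'_{e,l}\geq1$ be the numbers of copies of the digit $e$ and of the share $(e,l)$. In a term indexed by $(e,l)$, the superscript $\circ$ denotes the anchor table of $(e,l)$. We define the *loads*

$$L_{e,l}=\sum_Tx_e^T[l]-M_e\,h^\circ_{e,l},\qquad L'_{e,l}=\sum_Th^T_{e,l}-M'_{e,l}\,x^\circ_e[l].$$

There are two banks of $G^2$ registers, each addressed by the strings of length $2\ell_S$. For $i,j\in\Gamma$, write $i=i'i''$ and $j=j'j''$, where $i'$ and $j'$ have length $\ell_s$, and set

$$\psi_s(i,j)=i'j'i''j''.$$

For $e=(s,a)$, the load $L_{e,l}$ goes to register $\psi_s(a,l)$ of the first bank. The load $L'_{e,l}$ goes to register $\psi_s(l,a)$ of the second bank. Each $\psi_s$ is a bijection, so a register receives exactly one load per stage. Its *content* is the sum of these $S$ loads, and has absolute value at most $SmB^2<B^3$.

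Number the registers $0,\dots,2G^2-1$. The weight of an option of $T$ is the sum over $i$ of $B^{3i}$ times the contribution of the copies of $T$ to register $i$. Then $|w|\le B^{6G^2}$, and a selection is feasible exactly when every register has content zero.

Let $F^T_{e,l}$ be the contribution of $T$ to the loads that share a register with $L_{e,l}$ and belong to later stages. Define $F'^T_{e,l}$ in the same way for $L'_{e,l}$. The closure rules were chosen to give the next lemma.

**Lemma 3.3.** *If $F^T_{e,l}$ has any term, or if $T$ is the anchor table of $(e,l)$, then $T$ holds $h^T_{g,l}$ for all $g<e$. If $F'^T_{e,l}$ has any term, then $T$ holds $x^T_e$.*

*Proof.* Let $e=(s,a)$. The statement on the anchor table holds by definition.

If $F^T_{e,l}$ has a term, then $T$ contributes to some $L_{e',l'}$ with $e'=(s',a')$, $s'>s$ and $\psi_{s'}(a',l')=\psi_s(a,l)$. Every contributor to this load, including the anchor table, holds a copy of $e'$. So $T$ contains $\mathrm D(s',\gamma)$, where $\gamma$ consists of the first $\ell_{s'}$ bits of the address. By the definition of $\psi_s$, the string $\gamma(\ell_s,2\ell_s]$ is a prefix of $l$. Rule (R1) then gives the shares with index $l$ of all digits of stage at most $s$.

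If $F'^T_{e,l}$ has a term, then in the same way $T$ contains $\mathrm H(s',\gamma)$ for some $s'>s$ and some prefix $\gamma$ of $\psi_s(l,a)$. Now $\gamma(\ell_s,2\ell_s]$ is a prefix of $a$, and (R2) gives the digit $e$. ∎

Put $\Lambda=B^{2G}$ and $\eta_e=\Lambda^{-4^e}$, so that $\eta_{e+1}=\eta_e^4$. The *price* computed by table $T$ is

$$\rho^T_{e,l}=\frac{2\eta_ec_l}{M_e}\sum_{g<e}\eta_g\,h^T_{g,l}.$$

The scores are $V=\sum_eV_e$ and $U=U_0+\sum_eU_e$, with

$$V_e=\frac{\eta_e}{M_e}\sum_Tx_e^T,$$

$$U_e=\frac{\eta_e^2}{M_e}\sum_T(x^T_e)^2+\sum_l\Big(M_e\,\rho^\circ_{e,l}\,h^\circ_{e,l}-\sum_T\rho^T_{e,l}F^T_{e,l}\Big)+\eta_e^3\Delta_e,\tag{4}$$

$$\Delta_e=\sum_l\Big(\sum_T(h^T_{e,l})^2-M'_{e,l}\,(x^\circ_e[l])^2+2\sum_Tx^T_e[l]\,F'^T_{e,l}\Big).\tag{5}$$

The term $U_0\ge0$ counts violated clauses. Each clause is evaluated on the copies of one fixed clause table that holds its variables.

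By Lemma 3.3, every term above is defined and depends on the copies of a single table. So $U$ and $V$ are sums of scores of options. Multiplying $v$ by $D=\eta_E^{-3}\prod_eM_e$ and $u$ by $D^2$ makes the scores integers and preserves the sign of $U-V^2$. These integers have $\mathcal O(4^EGb)=2^{\nu^{o(1)}}$ bits. With Lemma 3.2, this gives the size and time bounds of Theorem 3.1. We work with the unscaled scores in the rest of this section.

### 3.3 Correctness of the Encoding

*Proof of Theorem 3.1.* Call a digit $e$ *consistent* if all its copies have the same value $d_e$ and, for each $l$, all copies of $(e,l)$ equal $d_e[l]$. The loads of a consistent digit vanish. Hence each vector $(d_1,\dots,d_E)$ defines one feasible selection in which all digits are consistent.

Take any feasible selection and any $e$ such that all digits $g<e$ are consistent. Put $\lambda=\sum_{g<e}\eta_gd_g$. The loads of earlier stages vanish and all registers have content zero. Therefore

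$$\sum_TF^T_{e,l}=-L_{e,l},\qquad\sum_TF'^T_{e,l}=-L'_{e,l}.\tag{6}$$

All tables compute the same price $\rho_{e,l}$, because it involves only earlier digits. By (6) and (3), the middle term of (4) equals

$$\sum_l\rho_{e,l}\,(M_eh^\circ_{e,l}+L_{e,l})=\frac{2\eta_e}{M_e}\sum_T\sum_{g<e}\eta_g\sum_lc_l\,d_g[l]\,x^T_e[l]=2\lambda V_e.$$

Let $\operatorname{Var}_e$ be the variance of the values of the $M_e$ copies of $e$, under the uniform distribution. We obtain

$$U_e=(\lambda+V_e)^2-\lambda^2+\eta_e^2\operatorname{Var}_e+\eta_e^3\Delta_e.\tag{7}$$

If moreover all copies of $e$ equal $d_e$, then (5) and (6) give

$$\Delta_e=\sum_l\sum_T\big(h^T_{e,l}-d_e[l]\big)^2.\tag{8}$$

When every digit is consistent, (7) telescopes to $U=V^2+U_0$. In this case $U_0$ is the number of clauses violated by the assignment written in the digits.

Otherwise let $e$ be the first inconsistent digit. For every $g$, each of $U_g/\eta_g$, $V_g/\eta_g$ and $\Delta_g$ is a sum of $\nu^{o(1)}$ terms of size at most $\nu^{o(1)}B^{G+4}$. Each is therefore at most $\Lambda$ in absolute value. So the digits after $e$ contribute at most $2\Lambda\eta_e^4$ in absolute value to each of $U$ and $V$, and all partial sums of $V$ lie in $[0,1]$. Summing (7) up to $e$ yields

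$$U-V^2\ \ge\ \eta_e^2\operatorname{Var}_e+\eta_e^3\Delta_e-6\Lambda\eta_e^4.$$

If two copies of $e$ differ, then $\operatorname{Var}_e\ge1/m^2$, because $M_e^2\operatorname{Var}_e$ is a positive integer. If they all agree, some share is wrong and $\Delta_e\ge1$ by (8). Since $\eta_e\le\Lambda^{-4}$ and $m^2\le\Lambda$, the right side is positive in both cases.

This proves (a) and (b). For (c), the feasible selections with $U=V^2$ are exactly the consistent ones. There are at least $2^\nu$ of them. Their values $V=\sum_e\eta_ed_e$ are distinct, because $B^{G/2}\sum_{g>e}\eta_g<\eta_e$ for every $e$. ∎

## 4 From Tables to a Three-Level Profile

We first index the options by their weights. Shift the weights of each table to make them nonnegative, and let $\Omega_0$ be the resulting target for their sum. Number the options of each table from $0$, and let $Q$ be the total number of options. Replace each weight $w$ by $Qw$ plus the number of the option. Add a table with weights $0,\dots,Q-1$ and zero scores, and use the target $\Omega=Q\Omega_0+Q-1$. The option numbers and the added weight sum to at most $2Q-2$, so the old and new feasible selections correspond bijectively.

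The weights within a table are now distinct. Let $W$ be the largest weight. For each weight in $\{0,\dots,W\}$ missing from a table, add an option with $v=0$ and with $u$ so large that any selection using it has $U-V^2\ge1$.

We again write $m$ for the number of tables. They are now pairs of functions $u_i,v_i:\{0,\dots,W\}\to\mathbb Z$. A selection $j=(j_1,\dots,j_m)$ is feasible when $\sum_ij_i=\Omega$, and all conclusions of Theorem 3.1 still hold.

### 4.1 A Profile Whose Good Labelings Are the Feasible Selections

Let $A=16(3\Omega+1)^3$. With exponents denoting repetition, consider the profile

$$y=(-1)^A\,\big[\,0^A\,(1,1,-1)^W\,1^A\,\big]^m.$$

It has $R=1+m(2W+2)$ maximal constant runs. Runs of length $A$ are *long* and the others are *short*. We set $K=R-2\Omega$ and name the three labels $-1,0,1$.

For a feasible selection $j$, let $z^j$ be equal to $y$, except that the first $j_i$ triples of block $i$ receive the label $0$. Each such triple saves two segments and costs three. So $\operatorname{seg}(z^j)=K$ and $C(z^j)\le\|y-z^j\|^2=3\Omega$.

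**Lemma 4.1.** *If a three-level labeling $z$ has $\operatorname{seg}(z)\le K$ and $C(z)\le3\Omega+\frac12$, then up to renaming the labels $z=z^j$ for a feasible $j$.*

*Proof.* Each of the values $-1,0,1$ occurs at least $A$ times. Some fitted level must therefore lie within $\delta=1/(4(3\Omega+1))$ of it. Name the labels accordingly. Then $|y_t-\mu_{z_t}|\ge(1-\delta)|y_t-z_t|$ for all $t$, so

$$\|y-z\|^2\le(3\Omega+\tfrac12)/(1-\delta)^2<3\Omega+1.$$

The left side is an integer, hence at most $3\Omega$. It now suffices to show that the minimizers of $\|y-z\|^2$ subject to $\operatorname{seg}(z)\le K$ are exactly the $z^j$.

Let $z$ be a minimizer. Its cost is less than $A$. Suppose it is not constant on some run of $y$. Among the labels used on that run, take one nearest to the value of the run and give it to the whole run. This adds no segment. It lowers the cost, unless the run is $0^A$ and carries only the labels $\pm1$, which would cost $A$. So $z$ is constant on every run, and it agrees with $y$ on the long runs.

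Consider a segment of $z$ made of $\chi+1$ runs. There are three cases.

- Its label is $p=\pm1$. Then it contains no zero run, and each of its $\chi$ inner boundaries touches a run of value $-p$. Such a run costs at least $4$ and touches at most two boundaries. The segment costs at least $2\chi$.
- Its label is $0$ and all its runs are short. Their lengths alternate between $1$ and $2$, so it costs at least $3\chi/2+1$.
- Its label is $0$ and it consists of $0^A$ followed by $\chi$ short runs. It costs $3\chi/2$ if $\chi$ is even, and $3\chi/2+1/2$ otherwise.

The values $\chi$ sum to $R-\operatorname{seg}(z)\ge2\Omega$, so the total cost is at least $3\Omega$. Equality requires $\chi=0$ in the first case, no segment of the second kind, even $\chi$ in the third case, and $\sum\chi=2\Omega$. These conditions describe the labelings $z^j$. ∎

### 4.2 Writing the Scores into the Observations

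All the labelings $z^j$ have the same statistics $(n_p,Y_p)$. Their fitted levels are $-1$, $\zeta$ and $1$, where $\zeta=\Omega/n_0\le1/3$. We now separate their costs by a small perturbation. Put

$$\kappa=\frac4{n_0}+\frac{(1+\zeta)^2}{n_1}+\frac{(1-\zeta)^2}{n_{-1}}\ \ge\ \frac4n,$$

$$\alpha_i(k)=\varepsilon(1+\zeta)v_i(k)+\frac{\kappa\varepsilon^2u_i(k)}{2(1-\zeta)},\qquad\beta_i(k)=\varepsilon(1-\zeta)v_i(k).$$

We modify the profile as follows.

- In triple $k$ of block $i$, add $\alpha_i(k)-\alpha_i(k-1)$ to the first entry and $\beta_i(k)-\beta_i(k-1)$ to the third.
- Add $\alpha_i(0)+\beta_i(0)$ to the first entry of block $i$, and subtract $\alpha_i(W)$ from its last entry.
- Subtract $\sum_i\beta_i(W)$ from the first entry of the profile.

Call the result $y'$. From now on all costs refer to $y'$. Let $H$ be the largest of $n$ and all the $|u_i(k)|$ and $|v_i(k)|$. The factors hidden in the notation $\mathcal O(\varepsilon^k)$ below are bounded by a fixed power of $H$. We take $\varepsilon=H^{-c}$ for a sufficiently large absolute integer constant $c$.

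*Proof of Theorem 2.1(iii).* Let $P=3$. For a feasible $j$, write $\alpha=\sum_i\alpha_i(j_i)$ and $\beta=\sum_i\beta_i(j_i)$. The perturbations telescope, and change the sums $(Y_0,Y_1,Y_{-1})$ of $z^j$ by

$$(s_0,s_1,s_{-1})=(\alpha+\beta,-\alpha,-\beta)=\varepsilon V\,(2,\,-1-\zeta,\,-1+\zeta)+\mathcal O(\varepsilon^2).\tag{9}$$

With $Y_p$ denoting the unperturbed sums, it follows that

$$2\sum_p\frac{Y_ps_p}{n_p}=-2(1-\zeta)\alpha+2(1+\zeta)\beta=-\kappa\varepsilon^2U,\qquad\sum_p\frac{s_p^2}{n_p}=\kappa\varepsilon^2V^2+\mathcal O(\varepsilon^3).$$

Put $C_0=\|y'\|^2-\sum_pY_p^2/n_p$, which does not depend on $j$. By (1),

$$C(z^j)=C_0+\kappa\varepsilon^2\,(U-V^2)+\mathcal O(\varepsilon^3).\tag{10}$$

We have $C_0\le3\Omega+\mathcal O(\varepsilon)$. The quantity $\sqrt{C(z)}$ is the distance from the data to a linear subspace, so the perturbation changes it by at most $\|y'-y\|=\mathcal O(\varepsilon)$. By Lemma 4.1, every labeling with at most $K$ segments that is not a renaming of some $z^j$ costs at least $3\Omega+\frac12-\mathcal O(\varepsilon)$.

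Since $U-V^2$ is an integer, Theorem 3.1 and (10) give

$$\mathrm{OPT}(K)\le C_0+\tfrac14\kappa\varepsilon^2\ \text{ if the formula is satisfiable},\qquad \mathrm{OPT}(K)\ge C_0+\tfrac34\kappa\varepsilon^2\ \text{ otherwise}.\tag{11}$$

For $P>3$, put $P-3$ observations in front of the profile, equal to the first positive multiples of $6\Omega+10$, and increase $K$ by $P-3$. A label shared between one of them and any other observation costs more than $3\Omega+1$. Each of them therefore takes its own label and its own segment, and (11) is unchanged.

The construction is polynomial in $m$, $W$ and the bit length of the scores. It takes time $2^{\mathcal O(\nu/\log\log\nu)}$, and this also bounds $N$. In particular $\log\log\log N\le\log\log\nu$ for large $\nu$. An algorithm running in time $N^{o(\log\log\log N)}$ would decide the formula in time $2^{o(\nu)}$, contradicting ETH. ∎

### 4.3 Consequences for the Likelihood and for DP-EM

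For a segment $r$, let $Q_p(r)=\sum_{t\in r}(y_t-\mu_p)^2/2\sigma^2$. With proportions $\pi_p$, the mixture cost [13] and the classification cost [14] of this segment are

$$-\ln\sum_p\pi_pe^{-Q_p(r)}\qquad\text{and}\qquad\min_p\{Q_p(r)-\ln\pi_p\}.$$

**Corollary 4.2.** *Assume ETH, fix $P\ge3$, and let $K$ and $\sigma^2$ be part of the input. For either cost, the minimum over $\mu$, $\pi$ and the segmentations into $K$ segments cannot be approximated within additive error $1$ in deterministic time $N^{o(\log\log\log N)}$.*

*Proof.* We compare the costs as in [14, Sect. 2.3]. Both are at least $\min_pQ_p(r)$. For equal proportions, both are at most $\min_pQ_p(r)+\ln P$. So both minima lie between $\mathrm{OPT}(K)/2\sigma^2$ and $\mathrm{OPT}(K)/2\sigma^2+K\ln P$. With $\sigma^2=\kappa\varepsilon^2/(4KP+12)$, the two cases of (11) give ranges that are at least $3$ apart. ∎

Call a labeling a *strict fixed point* if it is the unique best labeling with at most $K$ segments for its own fitted levels. The least-squares version of DP-EM cannot leave such a labeling. The last statement needs no complexity hypothesis.

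**Corollary 4.3.** *There are $c'>0$ and arbitrarily large inputs with $P=3$ that have at least $N^{c'\log\log\log N}$ strict fixed points.*

*Proof.* Apply the construction to the formula with no clause. Let $j$ be feasible with $U=V^2$, and let $\widehat\mu$ be the fitted levels of $z^j$. If $j'$ is feasible with scores $U'$ and $V'$, then (1), (9) and (10) give

$$C(z^{j'},\widehat\mu)=C_0+\kappa\varepsilon^2\big[\,U'-V'^2+(V'-V)^2\,\big]+\mathcal O(\varepsilon^3).$$

By Theorem 3.1, the bracket is zero for $j'=j$ and a positive integer otherwise. A nontrivial renaming of any $z^{j'}$ mislabels a long run, and costs at least $A/4>3\Omega+1$ at the levels $\widehat\mu$. All remaining labelings with at most $K$ segments cost at least $3\Omega+\frac12-\mathcal O(\varepsilon)$ at any levels.

So $z^j$ is a strict fixed point. There are at least $2^\nu$ such $j$, and $N\le2^{\mathcal O(\nu/\log\log\nu)}$. ∎
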